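# FLOOD CONTROL RESERVOIR SYSTEMS ON LARGE RANDOM RIVER NETWORKS: THE SAFETY MARGIN AND HACK'S EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the flood control model of Prékopa and Szántai, reservoirs of bounded capacity are placed on a rooted tree so that a random flood is retained with prescribed probability. We ask by how much the least total capacity exceeds the mean flood volume when the tree is large. The inputs are independent, identically distributed and nonnegative, with an exponential moment. The reliability level is fixed and exceeds $1/2$, and every edge may carry a reservoir of capacity at most $V$. The tree is a Markov branching tree with $n$ sources whose tributaries obey a power law with Hack exponent $H$.

As $n,V\to\infty$, the margin per source decreases in one of three ways until it reaches the order $n^{-1/2}$. It is $V^{-1/(1-2H)+o(1)}$ if $H<1/2$, and $\exp\{-\Theta(V^{1/(1-H)})\}$ if $H>1/2$. If $H=1/2$ and the power law is asymptotically exact, it is $\exp\{-(c+o(1))V^{2/3}\}$ with an explicit $c$. For Shreve's random topology model with input variance $\sigma^2$, there is a sharp threshold at $V=\sigma(\log n)^{3/2}/\sqrt{27\pi}$. Above it, bounded reservoirs need asymptotically the same margin as one unbounded reservoir at the mouth.

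**Keywords:** Stochastic Programming, Random Trees, Hack's Law, Hydrological Application.

## 1 Formulation of the problem

A flood can be retained by one large dam at the mouth of a river or by many small dams along its branches. The second solution may need more storage, because a partly empty reservoir is of no use to another valley. We determine how much more, in the model of PRÉKOPA and SZÁNTAI [15].

A river system is a finite rooted binary tree $t$ whose edges are directed towards the root, called the *mouth*. The terminal vertices are the *sources*, and their number $|t|$ is the *magnitude* of $t$. Let $t_v$ consist of the vertex $v$ and all vertices upstream of it, and put $m_v=|t_v|$. A nonterminal vertex $v$ has two first order antecedents $v'$ and $v''$, labelled so that $m_{v'}\ge m_{v''}$. We call $t_{v''}$ the *tributary* at $v$ and write $j_v=m_{v''}$.

The sources receive independent copies $x_v$ of a random variable $x\ge0$. It has expectation $\mu$ and variance $\sigma^2>0$, and $Ee^{\theta x}<\infty$ for some $\theta>0$. Gamma inputs are an example. Immediately below each vertex $v$ there is a reservoir of capacity $K_v$, and the overflows are given by

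$$f_v=(x_v-K_v)^+,\qquad x_v=f_{v'}+f_{v''}\quad\text{for nonterminal }v. \tag{1.1}$$

Let $f(t)$ be the overflow at the mouth, $X(t)$ the total input and $K(t)$ the total capacity. Fix $1/2<p<1$. With equal unit costs and no penalty, the design problem of [15] is

$$\text{minimize } K(t)\quad\text{subject to}\quad \mathbb P(f(t)=0)\ge p,\qquad 0\le K_v\le V\ \text{ for all }v. \tag{1.2}$$

The *safety margin* $M(t)$ is the optimal value minus $\mu|t|$. It is $+\infty$ if (1.2) is infeasible. Since $f(t)=0$ implies $X(t)\le K(t)$, the central limit theorem gives, uniformly over trees of magnitude $n\to\infty$,

$$M(t)\ge(\Phi^{-1}(p)-o(1))\,\sigma\sqrt n. \tag{1.3}$$

Here $\Phi$ is the standard normal distribution function. The right hand side is the margin of a single unbounded reservoir at the mouth.

To describe large river systems we use Markov branching trees [1, 10]. For each $m\ge2$ let $q_m(j)$, $1\le j\le m/2$, be a probability distribution. The tree $T_1$ is a single vertex. To obtain $T_m$, draw $j$ from $q_m$ and join independent copies of $T_{m-j}$ and $T_j$ at a new mouth, the second being the tributary. We assume that, for some $0<H<1$ and positive constants $c_0,C_0$,

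$$c_0j^{-1-H}\le q_m(j)\le C_0j^{-1-H},\qquad 1\le j\le m/2. \tag{1.4}$$

The main stream of $T_n$ then has length of order $n^H$ (Theorem 6), so $H$ is the exponent in the law of HACK [11]. If $H=1/2$, we also assume that, for some $\kappa>0$,

$$j^{3/2}q_m(j)\to\kappa\qquad\text{as } j\to\infty,\ m/j\to\infty. \tag{1.5}$$

The random topology model of SHREVE [16] satisfies these conditions with $H=1/2$ and $\kappa=1/(2\sqrt\pi)$.

The designer knows the tree, so the probability in (1.2) refers to the inputs only. Put $M_n=M(T_n)$. Throughout, $n\to\infty$ and $V=V_n\to\infty$, with no restriction on the rate. Define

$$\Lambda=\begin{cases}\dfrac{\log V}{1-2H}, & H<1/2,\\[2mm] \dfrac32\Big(\dfrac{V}{2\kappa\sigma}\Big)^{2/3}, & H=1/2,\\[2mm] V^{1/(1-H)}, & H>1/2,\end{cases}\qquad\qquad R_n=\frac{\log(n/M_n)}{\min\{\Lambda,\frac12\log n\}}. \tag{1.6}$$

**THEOREM 1.** *Under the above assumptions, if $H\le1/2$, then $R_n\to1$ in probability. If $H>1/2$, then for every $\epsilon>0$ there is a $c>0$ such that $\liminf\mathbb P(c\le R_n\le1/c)\ge1-\epsilon$.*

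**THEOREM 2.** *Under the same assumptions, suppose that $H\le1/2$ and $\liminf\Lambda/\log n>1/2$, or that $H>1/2$ and $\Lambda/\log n\to\infty$. Then*

$$\frac{M_n}{\sigma\sqrt n}\to\Phi^{-1}(p)\quad\text{in probability}.$$

*If instead $H\le1/2$ and $\limsup\Lambda/\log n<1/2$, or $H>1/2$ and $\Lambda/\log n\to0$, then $M_n/\sqrt n\to\infty$ in probability.*

In [15] the design problem is shown to be convex under logconcavity assumptions and is solved numerically for a system of five reservoirs. The gain from pooling independent risks, which (1.3) expresses, is classical in inventory theory; see EPPEN [8]. DEO and MURTHY [6] study probabilistic constraints in a different limit, $p\to1$. AYALEW et al. [2] simulate the joint effect of many small dams in a real watershed.

The closest mathematical work concerns parking on random trees, which obeys the same recursion as (1.1). It was started by LACKNER and PANHOLZER [14] and, with a hydrological motivation, by JONES [12]. GOLDSCHMIDT and PRZYKUCKI [9], CURIEN and HÉNARD [5] and CONTAT [4] analysed its phase transition. In these papers the capacities are equal, or random and identically distributed. In particular, [5] shows that with equal capacities a positive fraction of the input can overflow although the total capacity exceeds the mean input by a fixed percentage. I know of no earlier asymptotic result for capacities optimized over a random tree. From [5, 9, 12] we borrow the idea of treating a long path of the tree as a queue, and we estimate this queue by the martingale method of KINGMAN [13].

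## 2 Mathematical properties of the model

First we fix notation and recall three known facts.

The letters $c,C$ denote positive constants that depend only on $p,H,c_0,C_0,\kappa$ and the law of $x$. "With high probability" means with probability tending to one. We write $Y\preceq Z$ if $\mathbb P(Y>y)\le\mathbb P(Z>y)$ for all $y$. The variables $\xi,\xi'$ are independent standard exponential. We use the norm

$$\|Y\|=\inf\{s>0:Ee^{|Y|/s}\le2\}.$$

If $\|Y\|\le s$, then $E|Y|\le s$ and $|Y|\preceq s(1+\xi)$. If $0\le Y\preceq a+s\xi$ with $a,s\ge0$, then $\|Y\|\le2(a+s)$. Finally, $X_j$ denotes the sum of the first $j$ terms of a sequence of independent copies of $x$.

**THEOREM 3.** (a) [7, Section 3.7]. *If $z\to\infty$ and $z/\sqrt j\to0$, then*
$$\log\mathbb P(X_j\le\mu j-z\sigma\sqrt j)\sim-z^2/2.$$

(b) [3, Sections 2.4, 2.7 and 2.8]. *For real $b\ge1$ and $s>0$,*
$$\mathbb P\Big(\max_{j\le b}(\mu j-X_j)\ge\sigma\sqrt{bs}+\mu s/6\Big)\le e^{-s/2}.$$

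(c) *If $Y_1,Y_2,\dots$ are independent, identically distributed and nonnegative, then for $y>0$,*
$$\mathbb P(Y_1+\dots+Y_l>ly\text{ for some }l)\le EY_1/y.$$

Part (a) is the moderate deviation theorem. Part (b) is Bernstein's inequality for the variables $\mu-x\le\mu$, in the maximal form given by Doob's inequality. Part (c) is Doob's inequality for the reversed martingale of averages.

The *main stream* of $t$ is the path $v_1,\dots,v_{J+1}$, where $v_1$ is the mouth, $v_{i+1}=v_i'$ and $v_{J+1}$ is a source. Its tributaries are $t_1,\dots,t_J$, with $t_i$ entering at $v_i$.

For real $k\ge2$, the *trunk* is $S_k=\{v:m_v\ge k\}$. The maximal subtrees $t_v$ of magnitude less than $k$ are the *side basins*. Their magnitudes add up to $|t|$.

For a fixed tree with given capacities, put

$$N(t)=X(t)-K(t),\qquad d(t)=EN(t),\qquad W(t)=\sum_v(K_v-x_v)^+,\qquad w(t)=EW(t).$$

Thus $d(t)=\mu|t|-K(t)$ is the planned overflow and $W(t)$ is the capacity left empty. These expectations are over the inputs only. Conservation of water gives

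$$f(t)=N(t)+W(t),\qquad f(t)\ge N(t)^+,\qquad W(t)\ge N(t)^-. \tag{2.1}$$

Iterating (1.1) along the main stream gives, for $1\le I\le J$,

$$f(t)=\max\Big\{\max_{0\le l<I}\sum_{i\le l}(f(t_i)-K_{v_i}),\ \ f(t_{v_{I+1}})+\sum_{i\le I}(f(t_i)-K_{v_i})\Big\}. \tag{2.2}$$

**THEOREM 4.** *For any capacities,*

$$W(t)\le\max_{l\le J+1}N(t_{v_l})^-+\sum_{i\le J}W(t_i). \tag{2.3}$$

*If capacities are assigned to every tree of magnitude $m$, then*

$$\|f(T_m)\|\le\min\big\{m\|x\|,\ \|d(T_m)\|+\|w(T_m)\|+C\sqrt m\big\}. \tag{2.4}$$

PROOF. By (1.1) and (2.1),
$$W(t_v)=\max\{W(t_{v'})+W(t_{v''}),\,-N(t_v)\}$$
at a nonterminal vertex, and $W(t_v)=N(t_v)^-$ at a source. Induction along the main stream gives (2.3).

The first bound in (2.4) follows from $f\le X$. For the second, fix $t$ and put $Y=f(t)-d(t)-w(t)$, so that $EY=0$. The overflow is 1-Lipschitz in each input. Revealing the inputs one by one therefore writes $Y$ as a sum of $m$ martingale differences, the one belonging to $v$ being bounded in absolute value by $x_v+\mu$. Taylor's formula gives $Ee^{\theta Y}\le e^{C\theta^2m}$ for $|\theta|\le c$. Taking $\theta=\pm c/\sqrt m$ and using Jensen's inequality, we get $\|Y\|\le C\sqrt m$, uniformly in $t$. □

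In the next theorem $u(t)\ge0$ is any function of a tree and its inputs.

**THEOREM 5.** *Let $t_1,\dots,t_J$ be the tributaries of the main stream of $T_m$, and put*

$$U=C_0\sum_{j\le m/2}j^{-1-H}Eu(T_j),\qquad D=\max_{0\le l\le J}\sum_{i\le l}(u(t_i)-V).$$

(a) *We have $E\sum_{i\le J}u(t_i)\le U\,EJ$, and for $y>0$,*
$$\mathbb P\Big(\sum_{i\le l}u(t_i)>ly\text{ for some }l\le J\Big)\le U/y.$$

(b) *If $s>0$ and $s\sum_jq_l(j)\,E(e^{u(T_j)/s}-1)\le V$ for all $2\le l\le m$, then $D\preceq s\xi$.*

(c) *Let $\lambda$ be a positive function such that $\lambda(j)/j^{H/2}$ is nondecreasing. There is a constant $C_1$, independent of $\lambda$, with the following property. If $u(T_j)\preceq\lambda(j)(1+\xi+\xi')$ for $j\le m/2$, and $C_1\sum_{j\le m/2}j^{-1-H}\lambda(j)\le V$, then $D\preceq\lambda(m)\xi$.*

PROOF. Reveal the tributaries, with their inputs, in order. Given the past, and provided $i\le J$, the tributary $t_i$ is a copy of $T_j$, where $j$ has law $q_l$ and $l=m_{v_i}\le m$. By (1.4), its conditional law is dominated as $u(t_i)\preceq Y$, where

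$$\mathbb P(Y>y)=\min\Big\{1,\ C_0\sum_{j\le m/2}j^{-1-H}\,\mathbb P(u(T_j)>y)\Big\},\qquad y\ge0.$$

Here $EY\le U$, which gives the bound on the expectation. The variables $u(t_i)$ can be coupled below independent copies of $Y$, so Theorem 3(c) completes (a).

Under the assumption of (b), the process $\exp\{s^{-1}\sum_{i\le l}(u(t_i)-V)\}$, stopped at $J$, is a supermartingale starting from 1. Hence $\mathbb P(D>y)\le e^{-y/s}$.

For (c), let $j\le m/2$ and $a=\lambda(j)/\lambda(m)$, so that $a\le2^{-H/2}$. Then
$$Ee^{u(T_j)/\lambda(m)}\le e^a(1-a)^{-2}\le1+Ca.$$
By (1.4), part (b) applies with $s=\lambda(m)$. □

**THEOREM 6.** *The tree $T_n$ has the following properties.*

(a) *$EJ\le Cn^H$, and $\mathbb P(J\le\epsilon n^H)\le C\epsilon$ for $\epsilon>0$ and $n\ge2$.*

(b) *$E|S_k|\le Cnk^{H-1}$ for $2\le k\le n$.*

(c) *If $k\ge2$ and $k=o(n)$, then $cnk^{H-1}\le|S_k|\le Cnk^{H-1}$ with high probability.*

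PROOF. By (1.4), $\sum_jq_m(j)j$ is of order $m^{1-H}$. Therefore

$$\sum_jq_m(j)\big(m^H-(m-j)^H\big)\ge Hm^{H-1}\sum_jq_m(j)j\ge c,\qquad m\ge2. \tag{2.5}$$

Summing along the main stream gives $c\,EJ\le n^H$. The second assertion of (a) follows from Theorem 5(a) with $u(t)=|t|$, because $\sum|t_i|=n-1$.

For a function $g$, put $\bar g(m)=\sum_jq_m(j)g(j)$. Exploring the tree from the mouth shows that

$$\Delta(g)=\sum_{v\in S_k}\big(g(j_v)-\bar g(m_v)\big)\quad\text{satisfies}\quad E\Delta(g)=0,\qquad E\Delta(g)^2\le E\sum_{v\in S_k}\overline{g^2}(m_v), \tag{2.6}$$

since it is a sum of martingale differences.

Let $1\le a\le n$ and $\phi(m)=\min(m,a)$. For nonterminal $v$ put
$$\gamma_v=\phi(j_v)+\phi(m_v-j_v)-\phi(m_v).$$
These numbers add up to $n-a$ and satisfy $0\le\gamma_v\le\phi(j_v)$. Moreover, $\gamma_v=0$ if $m_v\le a$, and $\gamma_v=\phi(j_v)$ if $m_v\ge2a$. Taking $a=k$ and $a=k/2$, we obtain for $g(j)=\min(j,k)$

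$$n-k\le\sum_{v\in S_k}g(j_v)\le2n.$$

By (1.4), $ck^{1-H}\le\bar g(m)\le Ck^{1-H}$ for $m\ge k$. Taking expectations proves (b). Since $g^2\le kg$, (2.6) gives $E\Delta(g)^2\le2nk$. This is $o(n^2)$ when $k=o(n)$, which proves (c). □

The next inequality expresses the designer's dilemma. A side basin either passes on much water, which the trunk must store, or it risks leaving its own reservoirs empty.

**THEOREM 7.** *Let $t$ be any tree of magnitude $n$, let $2\le k\le n$, and let $s_1,\dots,s_r$ be some of the side basins. Suppose that $a_i>0$ and $0<\beta\le1$ satisfy*

$$E\big(\mu|s_i|-X(s_i)-a_i\big)^+\ge\beta a_i,\qquad i=1,\dots,r.$$

*Then*

$$M(t)+2\sigma\sqrt n\ge\beta\Big(\sum_ia_i-V|S_k|\Big). \tag{2.7}$$

PROOF. Take feasible capacities and put $N_i=N(s_i)$. If $d(s_i)\ge a_i$, then $EN_i^+\ge a_i$. Otherwise $EN_i^-\ge\beta a_i$. Hence the random variable

$$Y=\sum_i(\beta N_i^++N_i^-)+X(t)-\mu n$$

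has $EY\ge\beta\sum a_i$. The terms of the sum are 1-Lipschitz functions of the independent variables $N_i$, so the standard deviation of $Y$ is at most $2\sigma\sqrt n$.

If $f(t)=0$, all overflow from the side basins is stored in the trunk. By (2.1), we then have
$$\sum N_i^+\le V|S_k|,\qquad \sum N_i^-\le W(t)=K(t)-X(t).$$
Thus $Y\le\beta V|S_k|+K(t)-\mu n$ with probability greater than $1/2$. A median differs from the expectation by at most one standard deviation, and (2.7) follows. □

By (1.3), for large $n$ the left hand side of (2.7) is at most $CM(t)$.

**THEOREM 8.** *If $H\le1/2$, then for every $\eta>0$ we have $\log(n/M_n)\le(1+\eta)\Lambda$ with high probability. If $H>1/2$, then $\log(n/M_n)\le C\Lambda$ with high probability.*

PROOF. By (1.3), we may assume that $\Lambda\le\frac12\log n$.

*The case $H<1/2$.* Put $k=e^{2(1+\eta)\Lambda}$. There is a $c_1>0$ such that $E(\mu j-X_j)^+\ge2c_1\sqrt j$ for all $j\ge1$, by the central limit theorem and $\sigma>0$. If $k\le n$, use all side basins, with $a_i=c_1\sqrt{|s_i|}$ and $\beta=1$. Then $\sum a_i\ge c_1n/\sqrt k$, while
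$$V\,E|S_k|\le CV^{-\eta}\,n/\sqrt k.$$
So $M_n\ge cn/\sqrt k$ with high probability. If $k>n$, the same bound follows from (1.3). Since $\eta$ is arbitrary, the assertion follows.

*The case $H>1/2$.* Choose $\delta>0$ with $\pi_0=\mathbb P(x\le\mu-2\delta)>0$. Put $k=A\Lambda$, where $A$ is a large constant. Use all side basins, with $a_i=\delta|s_i|$ and $\beta=\pi_0^k$. Then $\sum a_i=\delta n$. By Theorem 6(c), with high probability $V|S_k|\le CA^{H-1}n\le\delta n/2$. Hence $M_n\ge cn\pi_0^k$.

*The case $H=1/2$.* Put
$$k=e^{4\Lambda/3}\le n^{2/3},\qquad z=(1+\eta)\sqrt{2\Lambda/3}.$$
Let $g(j)=\sqrt j$ for $\Lambda^2\le j\le k/\Lambda$, and $g(j)=0$ otherwise. Use those tributaries of trunk vertices whose magnitudes lie in this range. They are side basins. Put $a_i=z\sigma\sqrt{|s_i|}$. By Theorem 3(a), we may take

$$\beta=z^{-1}\min_{\Lambda^2\le j\le k}\mathbb P\big(X_j\le\mu j-(z+1)\sigma\sqrt j\big)=e^{-(1+o(1))z^2/2}.$$

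By (1.5), $\bar g(m)\sim\kappa\log k$ uniformly in $m\ge k$. Also $\overline{g^2}\le C\sqrt k$, so (2.6) and Theorem 6(b) give $E\Delta(g)^2\le Cn$. With high probability $|S_k|\ge cn/\sqrt k\ge cn^{2/3}$, so $\Delta(g)$ is negligible. Hence, in probability,

$$\frac{\sum a_i}{V|S_k|}\sim\frac{z\sigma\kappa\log k}{V}=(1+\eta)\frac{2\kappa\sigma(2\Lambda/3)^{3/2}}{V}=1+\eta.$$

Now (2.7) gives $M_n\ge\beta n/\sqrt k$ with high probability. Thus
$$\log(n/M_n)\le\tfrac23\Lambda+\tfrac13(1+\eta)^2\Lambda+o(\Lambda),$$
and $\eta$ is arbitrary. □

## 3 Asymptotic solution of problem (1.2)

We now construct capacities that match Theorem 8. The construction has two phases. Phase I equips trees of magnitude less than $k$ so that very little capacity stays empty. Phase II stores their overflow in the trunk and the main stream.

**Phase I.** Fix $0<\eta\le1$. For $y\ge1$ define the target overflow

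$$r_y(j)=\min\big\{\mu j,\ \sigma\sqrt{(1+\eta)yj}+\mu y\big\}.$$

As a function of $j\ge0$ it is concave and nondecreasing, and it vanishes at 0. It is therefore subadditive. It is also nondecreasing in $y$, and

$$r_y(1)=\mu,\qquad r_y(j)\le C\min\{j,\sqrt{yj}\}. \tag{3.1}$$

Fix $h\ge0$. A tree $t$ of magnitude $m$ is equipped *at level $y$* by the following recursive rule.

*Step 1.* Equip each tributary $t_i$ of the main stream at the level

$$y_i=y+\min\{h,\ \log(m/|t_i|)\}. \tag{3.2}$$

*Step 2.* Put $K_{v_{J+1}}=0$ and $d_{J+1}=\mu$. For $l=J,\dots,1$, put

$$d_l=\max\{r_y(m_{v_l}),\ d_{l+1}+d(t_l)-V\},\qquad K_{v_l}=d_{l+1}+d(t_l)-d_l.$$

**THEOREM 9.** *The rule gives capacities in $[0,V]$, and*

$$r_y(m)\le d(t)\le r_y(m)+\max_{0\le l\le J}\sum_{i\le l}(d(t_i)-V). \tag{3.3}$$

*There is a $y_0$, depending only on $\eta$ and the law of $x$, such that for $y\ge y_0$,*

$$w(t)\le\sqrt m\,e^{-y/2}+\sum_{i\le J}w(t_i). \tag{3.4}$$

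PROOF. By construction, $d_l=d(t_{v_l})\ge r_y(m_{v_l})$ and $K_{v_l}\le V$. By induction, $d(t_l)\ge r_y(|t_l|)$. Subadditivity then gives $d_{l+1}+d(t_l)\ge r_y(m_{v_l})$, so $K_{v_l}\ge0$. Iterating Step 2 gives (3.3).

Number the sources so that those of each $t_{v_l}$ form an initial segment. With $j=m_{v_l}$ we have $-N(t_{v_l})\le\mu j-X_j-r_y(j)$. This is nonpositive if $r_y(j)=\mu j$. Hence

$$\max_lN(t_{v_l})^-\le\max_{j\le m}\big(\mu j-X_j-\sigma\sqrt{(1+\eta)yj}-\mu y\big)^+.$$

Put $\tau=\sqrt{1+\eta}$. Cover the values of $j$ by the intervals $(b/\tau,b]$, where $b=m\tau^{-i}\ge1$ and $i=0,1,\dots$. On such an interval,
$$\sigma\sqrt{(1+\eta)yj}+\mu y\ge\psi(\tau y),\qquad\text{where }\psi(s)=\sigma\sqrt{bs}+\mu s/6.$$
By Theorem 3(b), the interval contributes to the expectation at most

$$\int_{\tau y}^\infty e^{-s/2}\psi'(s)\,ds\le C\sqrt b\,e^{-\tau y/2}.$$

The sum over the intervals is at most $C_\eta\sqrt m\,e^{-\tau y/2}$, where $C_\eta$ also depends on $\eta$. This is at most $\sqrt m\,e^{-y/2}$ for large $y$. Now apply (2.3). □

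The mean load that small tributaries put on a stream will be measured by

$$G(z,k)=\sum_{1\le j<k}j^{-1-H}\min\{j,z\sqrt j\}.$$

For $z\ge1$ and $k\ge2$,

$$G(z,k)\le\begin{cases}Czk^{1/2-H},&H<1/2,\\ Cz\log k,&H=1/2,\\ Cz^{2-2H},&H>1/2.\end{cases} \tag{3.5}$$

When $H\ne1/2$ it suffices to use the same level everywhere.

**THEOREM 10.** *Let $k$ be large, and use the rule with $\eta=1$, $h=0$ and $y=7\log k$. There is a $c>0$ such that, if $G(\sqrt{\log k},k)\le cV$, then for all $m<k$,*

$$w(T_m)\le k^{-2},\qquad\|f(T_m)\|\le C\sqrt{m\log k}.$$

PROOF. The recursion divides the tree into $m$ streams, one for each source. Hence (3.4) gives $w(T_m)\le m^{3/2}k^{-7/2}\le k^{-2}$.

Put $\lambda(j)=C\min\{j,\sqrt{j\log k}\}$, with $C$ so large that $\lambda\ge r_y$. By (3.3) and Theorem 5(c), induction on $m$ gives $d(T_m)\preceq\lambda(m)(1+\xi)$ for $m<k$. Now apply (2.4). □

When $H=1/2$, tributaries of every order of magnitude contribute comparably to the load. To obtain the exact constant we let the level of a tributary depend on the stream that receives it.

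**THEOREM 11.** *Let $H=1/2$ and $0<\eta<1$. Put $k=e^{2(1-\eta)\Lambda}$ and $h=\sqrt\Lambda$, and use the rule at level $y=h$. If $V$ is large enough, depending on $\eta$, then for all $m<k$,*

$$\|w(T_m)\|\le C\Lambda e^{-h/2}\sqrt m,\qquad\|f(T_m)\|\le C\eta\sqrt{\Lambda m}.$$

*The constant $C$ does not depend on $\eta$.*

PROOF. We first estimate $d$, then $w$. Recall that $V=2\kappa\sigma(2\Lambda/3)^{3/2}$.

Call a pair $(m,y)$ *admissible* if $y\ge h$ and $y+\log m\le h+\log k$. By (3.2), the tributaries of an admissible pair are admissible. Put
$$\lambda(m)=\frac{\eta V}{4\kappa\Lambda}\sqrt m.$$
We prove by induction on $m$ that, at every admissible level,

$$d(T_m)\preceq r_y(m)+\lambda(m)\xi. \tag{3.6}$$

This is clear for $m=1$. Let $m\ge2$, and let $u(t)$ be the planned overflow of a tributary $t$ at the level (3.2). For $j\le m/2$ put
$$a=\sqrt{j/m}\le2^{-1/2},\qquad b=r_{y+h}(j)/\lambda(m).$$
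Since $y+h\le3\Lambda$, (3.1) gives $b\le C_\eta a$. By the induction hypothesis,

$$Ee^{u(T_j)/\lambda(m)}\le\frac{e^b}{1-a}\le1+a+b+C_\eta\frac jm.$$

By (1.4) and (1.5), uniformly for $2\le l\le m\le k$,

$$\sum_jq_l(j)\,j\le C\sqrt m,\qquad\sum_jq_l(j)\sqrt j\le\kappa\log m+o(\Lambda).$$

For the second estimate, note that the terms with $j\le\Lambda$ or $j\ge l/\Lambda$ contribute $O(\log\Lambda)$, and (1.5) applies to the others. Consequently,

$$\lambda(m)\sum_jq_l(j)\,E\big(e^{u(T_j)/\lambda(m)}-1\big)\le\kappa\sigma\sqrt{(1+\eta)(y+h)}\,\log m+\frac{\eta V\log m}{4\Lambda}+o(V). \tag{3.7}$$

The maximum of $s\sqrt{A-s}$ over $0\le s\le A$ is $2(A/3)^{3/2}$. We use this with $s=\log m$ and
$$A=2h+\log k=(2-2\eta+o(1))\Lambda.$$
Admissibility gives $y+h\le A-s$. So the first term on the right of (3.7) is at most
$$\big(\sqrt{1+\eta}\,(1-\eta)^{3/2}+o(1)\big)V\le(1-\eta+o(1))V.$$
The second term is at most $\eta V/2$. Thus (3.7) is at most $V$ for large $V$, uniformly over admissible pairs. Theorem 5(b) and (3.3) now give (3.6).

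We turn to $w$. For a tree $t$ of magnitude $m$, whose main stream has tributaries $t_i$ of magnitudes $m_i$, define recursively

$$\omega(t)=1+\sum_ia_i\,\omega(t_i),\qquad a_i=\max\Big\{\frac{m_i}m,\ e^{-h/2}\sqrt{\frac{m_i}m}\Big\}\le1.$$

By (3.2), (3.4) and induction, at every level $y\ge y_0$,

$$w(t)\le\sqrt m\,e^{-y/2}\,\omega(t). \tag{3.8}$$

Put $Z=\sum_i\sqrt{m_i/m}$, so that $\sum a_i\le1+e^{-h/2}Z$. We claim that for $T_m$ with $m\ge2$,

$$Ee^{\theta Z}\le e\qquad\text{if }0\le\theta\le c/\log m. \tag{3.9}$$

Consider the process
$$\exp\Big\{\theta\sum_{i\le l}\sqrt{m_i/m}+\sqrt{m_{v_{l+1}}/m}\Big\},\qquad l=0,\dots,J,$$
which starts from $e$. Each step multiplies it by $e^{\alpha-\beta}$, where $\alpha\in[0,1]$ is the increase of the first term and $\beta\in[0,1]$ is the decrease of the second. We have $e^{\alpha-\beta}\le1+2\alpha-\beta/2$. Given the past, (1.4) and (2.5) give
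$$E\alpha\le C\theta\log m/\sqrt m,\qquad E\beta\ge c/\sqrt m.$$
If the constant in (3.9) is small enough, the process is a supermartingale, and (3.9) follows.

Put $B_m=1+2\log_2m$. We show by induction that $Ee^{\omega(T_m)}\le e^{B_m}$ for $m\le k$. The case $m=1$ is clear. Given their magnitudes, the tributaries are independent, and $B_{m_i}\le B_m-2$. Since $a_i\le1$, Jensen's inequality gives

$$Ee^{\omega(T_m)}\le E\exp\Big\{1+(B_m-2)\sum a_i\Big\}\le e^{B_m-1}\,E\exp\{B_me^{-h/2}Z\}\le e^{B_m}.$$

The last step uses (3.9), which applies because
$$B_me^{-h/2}\log m\le C\Lambda^2e^{-\sqrt\Lambda/2}\to0.$$

Hence $\|\omega(T_m)\|\le2B_m\le C\Lambda$, and (3.8) with $y=h$ gives the first assertion. By (3.1) and (3.6),
$$\|d(T_m)\|\le C\sqrt{hm}+C\eta\sqrt{\Lambda m}.$$
Since $h=o(\Lambda)$, the second assertion follows from (2.4). □

**Phase II.** In the following theorem $k\ge2$ and $z\ge1$ may depend on $n$.

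**THEOREM 12.** *Suppose that every tree of magnitude $m<k$ is equipped with capacities in $[0,V]$ so that $d\ge0$ and $\|f(T_m)\|\le z\sqrt m$. Suppose also that $G(z,k)\le\alpha V$, where $\alpha>0$ is a sufficiently small constant.*

(a) *If $k\le n$, then $M_n\le V(|S_k|+J)$ with probability at least $1-C\alpha-o(1)$.*

(b) *If $k>n$ and $\sum_{j\le n}j^{-1-H}Ew(T_j)=o(n^{1/2-H})$, then for every $\epsilon>0$,*
$$M_n\le(\Phi^{-1}(p)+\epsilon)\,\sigma\sqrt n$$
*with probability at least $1-C_\epsilon\alpha-o(1)$. The constant $C_\epsilon$ does not depend on $\alpha$.*

PROOF. Equip a tree of magnitude at least $k$ by giving capacity $V$ to every trunk vertex and equipping the side basins as in the hypothesis. Define

$$\lambda(j)=\max\{1,\|x\|\}\cdot\min\{j,z\sqrt j\}\quad(j\le k),\qquad\lambda(j)=\lambda(k)(j/k)^{H/2}\quad(j\ge k).$$

Then $\lambda(j)/j^{H/2}$ is nondecreasing. The terms of $G(z,k)$ with $k/2\le j<k$ show that $\lambda(k)k^{-H}\le CG(z,k)$. Hence

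$$\sum_{j\ge1}j^{-1-H}\lambda(j)\le CG(z,k)\le C\alpha V. \tag{3.10}$$

We claim that, for all $m$,

$$f(T_m)\preceq\lambda(m)(1+\xi+\xi'). \tag{3.11}$$

For $m<k$ we have $\|f(T_m)\|\le\lambda(m)$ by the hypothesis and (2.4), so even $f(T_m)\preceq\lambda(m)(1+\xi')$.

Let $m\ge k$, and let $v_{I+1}$ be the first vertex of the main stream outside the trunk. By (2.2),

$$f(T_m)\le f(t_{v_{I+1}})+\max_{0\le l\le I}\sum_{i\le l}(f(t_i)-V).$$

By the induction hypothesis, (3.10) and Theorem 5(c), the maximum is dominated by $\lambda(m)\xi$. Given $t_1,\dots,t_I$ and their inputs, $t_{v_{I+1}}$ is a copy of some $T_j$ with $j<k$. Its overflow is therefore conditionally dominated by $\lambda(m)(1+\xi')$. This proves (3.11).

Now consider $T_n$. Equip the tributaries of its main stream as above, and put $K_{v_{J+1}}=0$. Let $\mathcal E$ be the event that

$$x_{v_{J+1}}\le V/2\qquad\text{and}\qquad\sum_{i\le l}f(t_i)\le lV/2\quad\text{for all }l\le J.$$

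By (3.10), (3.11) and Theorem 5(a), $\mathbb P(\mathcal E^c)\le C\alpha+o(1)$. This probability refers to both the tree and the inputs.

(a) Give capacity $V$ to $v_1,\dots,v_J$. By (2.2), the flood is retained on $\mathcal E$. By Markov's inequality, $\mathbb P(\mathcal E^c\mid T_n)\le1-p$ outside a set of trees of probability $C\alpha+o(1)$. Outside this set the capacities are feasible. Every side basin $s$ of a tributary has $K(s)\le\mu|s|$, because $d(s)\ge0$. So the total capacity is at most $\mu n+V(|S_k|+J)$.

(b) Put
$$Q=\mu n+(\Phi^{-1}(p)+\epsilon)\sigma\sqrt n,\qquad A=Q-\sum_iK(t_i).$$
We have $A>0$, because $d(t_i)\ge0$. Choose the capacities on the main stream so that
$$K_{v_1}+\dots+K_{v_l}=\min\{A,\,lV\},\qquad l\le J.$$
They lie in $[0,V]$, and the total capacity is at most $Q$.

By (2.2), the flood is retained if $\mathcal E$ occurs and $x_{v_{J+1}}+\sum_if(t_i)\le A$. By (2.1), the latter condition is equivalent to

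$$X(T_n)+\sum_iW(t_i)\le Q.$$

By Theorems 5(a) and 6(a), $E\sum_iW(t_i)=o(\sqrt n)$. Let $\mathcal B$ be the event that $\mathcal E$ fails or $\sum_iW(t_i)>\epsilon\sigma\sqrt n/2$. Then $\mathbb P(\mathcal B)\le C\alpha+o(1)$. The total input is independent of the tree, so

$$\mathbb P(f(T_n)=0\mid T_n)\ge\Phi\big(\Phi^{-1}(p)+\epsilon/2\big)-o(1)-\mathbb P(\mathcal B\mid T_n).$$

The first term on the right exceeds $p$. Markov's inequality completes the proof. □

**PROOF OF THEOREMS 1 AND 2.** The upper bounds on $R_n$ follow from (1.3) and Theorem 8. They also imply the second assertion of Theorem 2.

For the remaining assertions fix a small $\eta>0$, and carry out Phase I as follows.

- If $H<1/2$, take $k=e^{2(1-\eta)\Lambda}$ and use Theorem 10. Here $z=C\sqrt{\log k}$ and $k^{1/2-H}=V^{1-\eta}$, so $G(z,k)=o(V)$.
- If $H=1/2$, take $k=e^{2(1-\eta)\Lambda}$ and use Theorem 11. Here $z=C\eta\sqrt\Lambda$, so $G(z,k)\le C\eta V$.
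- If $H>1/2$, take $k=e^{\eta\Lambda}$ and use Theorem 10. Here $z=C\sqrt{\eta\Lambda}$, so $G(z,k)\le C\eta^{1-H}V$.

These estimates follow from (3.5), and in the first and third cases they also verify the hypothesis of Theorem 10. In every case Theorem 12 applies with a constant $\alpha=\alpha(\eta)$ that tends to zero with $\eta$. Passing to subsequences, we may assume that $k\le n$ for all $n$, or that $k>n$ for all $n$.

Suppose that $k\le n$. By Theorem 6, $E(|S_k|+J)\le Cnk^{H-1}$. By Theorem 12(a) and Markov's inequality, with probability at least $1-C\alpha-o(1)$,

$$\log(n/M_n)\ge(1-H)\log k-\log V-o(\Lambda).$$

The right hand side is at least $(1-2\eta-o(1))\Lambda$ if $H\le1/2$. It equals $(\eta(1-H)-o(1))\Lambda$ if $H>1/2$.

Suppose that $k>n$. The sum $\sum_{j\le n}j^{-1-H}Ew(T_j)$ is at most $Cn^{-2}$ in the setting of Theorem 10. In the setting of Theorem 11 it is at most $C\Lambda e^{-h/2}\log n$, which tends to zero because $\log n\le2\Lambda$. So Theorem 12(b) applies. In particular, $\log(n/M_n)\ge\frac12\log n-C$ with probability at least $1-C\alpha-o(1)$.

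Since $\eta$ can be taken arbitrarily small, Theorem 1 follows. Under the first hypothesis of Theorem 2, we have $k>n$ for every sufficiently small fixed $\eta$ and all large $n$. Apply Theorem 12(b), let $\eta\to0$ and then $\epsilon\to0$, and combine the result with (1.3). This proves Theorem 2. □

## 4 Examples

Table 1 summarizes Theorems 1 and 2. The last column gives the bound $V$ at which the margin falls to that of a single reservoir.

Table 1: The safety margin as $n,V\to\infty$, in probability

| Hack exponent | $M_n/n$ below the threshold | Threshold for $V$ |
|---|---|---|
| $H<1/2$ | $V^{-1/(1-2H)+o(1)}$ | $n^{1/2-H+o(1)}$ |
| $H=1/2$ | $\exp\{-(\frac32+o(1))(V/2\kappa\sigma)^{2/3}\}$ | $(2\kappa\sigma+o(1))(\frac13\log n)^{3/2}$ |
| $H>1/2$ | $\exp\{-\Theta(V^{1/(1-H)})\}$ | of order $(\log n)^{1-H}$ |

In Shreve's model all plane binary trees with $n$ sources are equally likely. There are
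$$b_n=\frac1n\binom{2n-2}{n-1}\sim\frac{4^{n-1}}{\sqrt\pi\,n^{3/2}}$$
of them. We have $q_m(j)=2b_jb_{m-j}/b_m$ for $j<m/2$, and half this expression for $j=m/2$. Hence (1.4) and (1.5) hold with $H=1/2$ and $\kappa=1/(2\sqrt\pi)$. Put

$$V^*=\frac{\sigma(\log n)^{3/2}}{\sqrt{27\pi}},$$

and let $V=\vartheta V^*$ with $\vartheta>0$ fixed. Then, in probability,

$$M_n=n^{1-\vartheta^{2/3}/2+o(1)}\quad\text{if }\vartheta\le1,\qquad\qquad M_n\sim\Phi^{-1}(p)\,\sigma\sqrt n\quad\text{if }\vartheta>1.$$

For instance, reservoirs of one eighth of the threshold size require a margin of $n^{7/8+o(1)}$. The threshold depends on neither the mean input nor the reliability level.

Every exponent $0<H<1$ occurs in the beta-splitting model of ALDOUS [1], with his parameter equal to $-1-H$. There $q_m(j)$ is proportional to

$$\frac{\Gamma(j-H)\,\Gamma(m-j-H)}{j!\,(m-j)!},$$

again halved at $j=m/2$, and Stirling's formula gives (1.4). For Hack's empirical value $H=0.6$ [11], the relative margin below the threshold is $\exp\{-\Theta(V^{5/2})\}$, and the threshold is of order $(\log n)^{2/5}$. The power $1/(1-H)$ tends to 2 as $H$ decreases to $1/2$, whereas the power at $H=1/2$ is $2/3$. Thus Shreve's model is a critical case for this design problem.

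For $H>1/2$ the constant in the exponent is not determined here. The results are asymptotic, and they do not cover the dependent inputs considered in [15].
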